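# The Oversampling Ratio of PhaseLift for Real Symmetric Subgaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseLift recovers signals in $\mathbb R^n$ from $m=O(n)$ phaseless measurements with independent entries drawn from a subgaussian distribution $\mathcal D$, provided that the signals are not peaky or that the entries vary in modulus. This paper determines the smallest possible ratio $m/n$ up to an absolute constant factor, for every fixed symmetric subgaussian $\mathcal D$ of variance one on $\mathbb R$, as $n\to\infty$.

Only two numbers matter: the probability $q$ that an entry is nonzero, and the variance $\theta$ of its modulus. The smallest ratio for uniform stable recovery of all signals lies between $\max\{1/q,1/\theta\}$ and $\max\{1/q,C/\theta\}$, with $C$ absolute. The lower bound also holds for centered distributions without symmetry, and it is asymptotically exact as $\theta\to0$. For symmetric $\mathcal D$ and $\mu$-flat signals with $\mu<1/\sqrt2$, the dependence on $\theta$ disappears.

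For Bernoulli measurements with erasure probability $p$, the smallest ratio is $(1+o(1))/p$ as $p\to0$. It is exactly $1/(1-p)$ for all $p$ sufficiently close to one, and there no algorithm can do better.

**Index Terms.** Phase retrieval, PhaseLift, subgaussian measurements, lower bounds, ellipsoid fitting.

## I. Introduction

### A. The Constant in $m=O(n)$

In real phase retrieval, one seeks to reconstruct $x_0\in\mathbb R^n$, up to sign, from data
$$y_i=(a_i^Tx_0)^2+w_i\qquad(i=1,\dots,m),\tag{1}$$
where the $a_i$ are known vectors and $w$ is noise. PhaseLift [2], in the form proposed in [3], estimates $x_0x_0^T$ by solving
$$\text{minimize }\ \sum_{i=1}^m|a_i^TXa_i-y_i|\quad\text{over }X\succeq0.\tag{2}$$

If the $a_i$ have entries $\pm1$, then all standard basis vectors produce the same data. Krahmer and Liu [1] analyzed two remedies. The first is to admit only *$\mu$-flat* signals, meaning $\|x_0\|_\infty\le\mu\|x_0\|_2$. For a suitable $\mu$, this works for independent entries from any centered subgaussian distribution $\mathcal D$. The second is to erase each Bernoulli entry with probability $p=2/3$, after which all signals can be recovered. Both results require $m\ge\kappa_0n$, with an unspecified constant $\kappa_0$ that depends on the distribution.

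We ask how small $\kappa_0$ can be. How many measurements are needed when erasures are rare, or when they are frequent? More generally, which features of $\mathcal D$ does PhaseLift have to pay for?

### B. Earlier Work on Subgaussian Measurements

Chen, Chi and Goldsmith [4] proved recovery of all signals from $O(n)$ subgaussian measurements under a fourth-moment condition. Krahmer and Stöger [5, Theorem 3] made the dependence on $\mathcal D$ explicit. For entries of variance one and subgaussian norm $K$, they showed that $m\ge CK^{20}n$ suffices for $1/81$-flat signals. If the fourth moment is at least $1+\beta$, then $m\ge CK^{20}\beta^{-5/2}n$ suffices for all signals. They left the optimal dependence on $K$ and $\beta$ open [5, Remark 2].

Huang and Li [6] treat complex entries with $4+\delta$ moments, and likewise leave the optimal dependence on the moments open. Complex Bernoulli measurements with erasures are analyzed and used experimentally in [7].

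The first absolute moment, which is central here, appears in work of Abdalla, de Dios Pont, Ramos and Taylor [8]. They show that two-sided bounds on it characterize stable phase retrieval in the $L^2$-span of independent random variables. That theorem concerns the full distribution rather than a finite sample or a convex relaxation.

Our main lower bound is related to ellipsoid fitting [10], which asks for $W\succeq0$ with $a_i^TWa_i=1$ for all $i$. That problem has a sharp threshold of order $n^2$ [11]–[13]. Here the right-hand sides are random, and the relevant scale is linear in $n$.

### C. Our Results

Let $\xi\sim\mathcal D$ be real and subgaussian, with mean zero and variance one. Define
$$q=\Pr[\xi\ne0],\qquad\theta=\operatorname{Var}|\xi|=1-(\mathbb E|\xi|)^2.$$
Let $\kappa(\mathcal D)$ be the infimum of the ratios $m/n$ at which (2) stably recovers all signals, when $\mathcal D$ is fixed and $n\to\infty$. Let $\kappa_\mu(\mathcal D)$ be the same quantity for $\mu$-flat signals.

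First, we prove that $\kappa(\mathcal D)\ge\max\{1/q,1/\theta\}$. The term $1/q$ is elementary and applies to every algorithm. The term $1/\theta$ is a cost of the convex relaxation: it persists for distributions with a density, for which $2n-1$ measurements determine every signal.

Second, we show that for symmetric distributions there is no other obstruction. There is an absolute constant $C_*$ such that
$$\max\Big\{\frac1q,\frac1\theta\Big\}\le\kappa(\mathcal D)\le\max\Big\{\frac1q,\frac{C_*}\theta\Big\}.\tag{3}$$
The subgaussian norm does not appear. The two sides coincide when $q\le1/(C_*+1)$, so PhaseLift then attains the exact threshold for uniqueness. For symmetric $\mathcal D$ and $\mu<1/\sqrt2$, we also obtain $1/q\le\kappa_\mu(\mathcal D)\le\max\{1/q,C_\mu\}$.

Third, we show that $\theta\,\kappa(\mathcal D)\to1$ as $\theta\to0$, uniformly over all centered subgaussian distributions of variance one. So neither constant in the lower bound can be improved.

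For real symmetric entries and $n\to\infty$, this answers the question in [5]. The factors $K^{20}$ and $K^{20}\beta^{-5/2}$ can be replaced by $K^2\log K$ and $K^2\beta^{-1}\log(K/\beta)$, and these orders are optimal. Unlike those of [5], our guarantees are asymptotic: how large $n$ must be depends on $\mathcal D$.

### D. Outline and Notation

Section II contains definitions and standard tools. Sections III and IV state the lower and upper bounds. Section V outlines the proof of the main upper bound, and Sections VI–IX give the remaining proofs. Two large-deviation bounds are proved in the Appendix.

We write $|u|$ for the Euclidean norm of a vector, $u_J$ for its restriction to $J$, and $e_j$ for the standard basis vectors. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The constants $c_1,c_2,C_*$ are absolute. Unless stated otherwise, $c$ and $C$ may depend on $\mathcal D$ and on parameters already fixed, but never on $n$.

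## II. Preliminaries

Throughout, $\mathcal D$ is a fixed subgaussian distribution on $\mathbb R$ with mean zero and variance one, and $C_4=\mathbb E\xi^4$. The vector $a=(\xi_1,\dots,\xi_n)$ has independent entries with law $\mathcal D$. The measurement vectors $a_i=(a_{i1},\dots,a_{in})$ are independent copies of $a$, and $\mathcal A(X)=(a_i^TXa_i)_{i\le m}$. We will use that
$$\theta\le\mathbb E(|\xi|-1)^2=2(1-\mathbb E|\xi|)\le2\theta.\tag{4}$$

We take $m=\lceil\kappa n\rceil$ with $\kappa>0$ fixed. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. A random term $o(1)$ tends to zero in probability, uniformly over its indices.

**Definition II.1.** PhaseLift *succeeds at ratio $\kappa$* if there is $C_0=C_0(\mathcal D,\kappa)$ such that w.h.p., for all $x_0\in\mathbb R^n$ and $w\in\mathbb R^m$, every minimizer $\widehat X$ of (2) satisfies
$$\|\widehat X-x_0x_0^T\|_F\le C_0\|w\|_1/m.$$
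The infimum of such $\kappa$ is $\kappa(\mathcal D)$. Restricting $x_0$ to be $\mu$-flat, and letting $C_0$ depend on $\mu$, defines $\kappa_\mu(\mathcal D)$.

We use two standard facts.

*Hanson–Wright inequality* [22]. For a fixed matrix $B$ and $t>0$,
$$\Pr[|a^TBa-\operatorname{tr}B|>t]\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$
This holds for any independent centered entries of variance one, with $c$ depending only on their subgaussian norms.

*Singular values* [23]. Let $G$ be an $N\times d$ matrix with independent entries of law $\mathcal D$. Then $\|G\|\le C(\sqrt N+\sqrt d)$ outside an event of probability $Ce^{-c(N+d)}$. If $N\ge(1+\varepsilon)d$, then $s_{\min}(G)\ge c\sqrt N$ outside an event of probability $Ce^{-cN}$, with constants depending on $\mathcal D$ and $\varepsilon$.

The bound on $\|G\|$ implies that w.h.p.
$$\tfrac1m\|\mathcal A(H)\|_1\le C\|H\|_*\quad\text{for all symmetric }H.\tag{5}$$

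## III. Lower Bounds

No symmetry is assumed in this section.

**Theorem III.1.**

(a) If $\kappa\theta<1$, then w.h.p. there is $W\succeq0$ with $We_1=0$ and $\mathcal A(W)=\mathcal A(e_1e_1^T)$. If $2\kappa\theta<1$, one can also arrange that $\operatorname{tr}W<1$.

(b) If $\kappa q<1$ and $\mu>0$, then w.h.p. two $\mu$-flat signals that are not equal up to sign have the same noiseless measurements.

Hence $\kappa(\mathcal D)\ge\max\{1/q,1/\theta\}$ and $\kappa_\mu(\mathcal D)\ge1/q$.

In (a), program (2) has an exact solution whose range is orthogonal to the signal. The second assertion shows that trace minimization, as in [2], also needs at least $n/(2\theta)$ measurements asymptotically.

For an example, let $\xi$ be symmetric, with $|\xi|$ proportional to a uniform variable on $[1-\varepsilon,1+\varepsilon]$. Almost surely any $n$ of the $a_i$ are linearly independent, so $2n-1$ measurements determine every signal [9]. Nevertheless $\kappa(\mathcal D)\ge1+3/\varepsilon^2$.

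Part (a) rests on the following construction, proved in Section VI.

**Proposition III.2.** Let $\alpha,\varepsilon>0$, and suppose that $\kappa\,\mathbb E(1-\alpha|\xi|)^2<1$. Then w.h.p. there is $W\succeq0$ with $We_1=0$, $\operatorname{tr}W\le1+\varepsilon$, and $a_i^TWa_i=\alpha^2a_{i1}^2$ for all $i$.

*Proof of Theorem III.1.* For (a), take $\alpha=\mathbb E|\xi|$, so that $\mathbb E(1-\alpha|\xi|)^2=\theta$, and divide $W$ by $\alpha^2$. If $2\kappa\theta<1$, then (4) allows us instead to take $\alpha$ slightly larger than one and $\varepsilon<\alpha^2-1$.

For (b), consider the vectors $u$ with $u_1=0$ that are orthogonal to every $a_i$ with $a_{i1}\ne0$. W.h.p. they form a subspace of dimension $\ell\ge cn$. A vertex $u$ of its intersection with $[-1,1]^n$ has at least $\ell$ coordinates of modulus one. Thus $u+e_1$ and $u-e_1$ are $\ell^{-1/2}$-flat. Their measurements agree because $(a_i^Tu)a_{i1}=0$ for all $i$. $\square$

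## IV. Recovery Guarantees

### A. General Distributions

Our main recovery result is the upper bound in (3).

**Theorem IV.1.** There is an absolute constant $C_*$ such that, for every symmetric $\mathcal D$ with $\theta>0$, PhaseLift succeeds at every ratio $\kappa>\max\{1/q,C_*/\theta\}$.

The Cauchy–Schwarz inequality gives $\theta\ge1-q$. Hence $\kappa(\mathcal D)=1/q$ for all symmetric $\mathcal D$ with $q\le1/(C_*+1)$.

For flat signals, no variation in modulus is required.

**Theorem IV.2.** For every $0<\mu<1/\sqrt2$ there is $C_\mu$, depending only on $\mu$, such that $\kappa_\mu(\mathcal D)\le\max\{1/q,C_\mu\}$ for every symmetric $\mathcal D$.

When the modulus is nearly constant, Theorem III.1(a) is sharp.

**Theorem IV.3.** For every $\varepsilon>0$ there is $\theta_0>0$, depending only on $\varepsilon$, with the following property. For every $\mathcal D$ with $0<\theta\le\theta_0$, symmetric or not, PhaseLift succeeds at every ratio $\kappa\ge(1+\varepsilon)/\theta$.

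### B. Bernoulli Measurements with Erasures

Let $\mathcal D_p$ take the value $0$ with probability $p$, and each of the values $\pm(1-p)^{-1/2}$ with probability $(1-p)/2$. Then $q=1-p$ and $\theta=p$, and the theorems above give the following.

**Corollary IV.4.** For $0<p<1$,
$$\max\Big\{\frac1p,\frac1{1-p}\Big\}\le\kappa(\mathcal D_p)\le\max\Big\{\frac{C_*}p,\frac1{1-p}\Big\}.$$
In particular, $\kappa(\mathcal D_p)=1/(1-p)$ for $p\ge C_*/(C_*+1)$. Moreover, $p\,\kappa(\mathcal D_p)\to1$ as $p\to0$.

### C. Dependence on the Subgaussian Norm

Let $\mathcal C(K)$ consist of the symmetric distributions of variance one with $\mathbb Ee^{\xi^2/K^2}\le2$. Let $\mathcal C(K,\beta)$ consist of those that also satisfy $\mathbb E\xi^4\ge1+\beta$.

**Corollary IV.5.** For $K\ge3$, $0<\beta\le1$ and $0<\mu<1/\sqrt2$,
$$\sup_{\mathcal C(K,\beta)}\kappa(\mathcal D)\asymp\frac{K^2}\beta\log\frac K\beta,\qquad\sup_{\mathcal C(K)}\kappa_\mu(\mathcal D)\asymp K^2\log K.$$
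The implied constants are absolute in the first relation and depend only on $\mu$ in the second.

*Proof.* Constants in this proof are absolute. Jensen's inequality, conditional on $\xi\ne0$, gives $qe^{1/(qK^2)}\le2$. Hence $1/q\le CK^2\log K$. For $r\ge1$, (4) gives
$$\beta\le\mathbb E(\xi^2-1)^2\le8r^2\theta+\mathbb E[\xi^4;|\xi|>r]\le8r^2\theta+CK^4e^{-r^2/(2K^2)}.$$
Taking $r^2$ to be a large multiple of $K^2\log(K/\beta)$ yields $1/\theta\le CK^2\beta^{-1}\log(K/\beta)$. Theorems IV.1 and IV.2 give the upper bounds.

For the first lower bound, let $r^2=K^2\log(K/\beta)$. Let $|\xi|=r$ with probability $4\beta/r^4$, and otherwise let $|\xi|$ equal the number in $[0,1]$ that makes $\mathbb E\xi^2=1$. Then
$$\mathbb Ee^{\xi^2/K^2}\le e^{1/9}+4K/r^4<2,\qquad\mathbb E(\xi^2-1)^2\ge\beta,\qquad\theta\le4\beta/r^2.$$
For the second, take $\mathcal D_p$ with $q=1/(K^2\log K)$, for which $\mathbb Ee^{\xi^2/K^2}\le1+qK\le2$. Apply Theorem III.1 in both cases. $\square$

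## V. Proof Outline

We describe here the proof of Theorem IV.1. The other two upper bounds use the same reduction and are proved in Section IX.

### A. From Intensities to Amplitudes

The error $\widehat X-x_0x_0^T$ is positive semidefinite on $x_0^\perp$, and its image under $\mathcal A$ has $\ell_1$ norm at most $2\|w\|_1$. Let $\mathcal H$ be the set of symmetric matrices with nuclear norm one and at most one negative eigenvalue. It suffices to show that w.h.p.
$$\tfrac1m\|\mathcal A(H)\|_1\ge c\tag{6}$$
for all $H\in\mathcal H$.

A *factorization* of $H\in\mathcal H$ is a representation $H=VV^T-xx^T$ with $V\in\mathbb R^{n\times n}$ and $x\in\mathbb R^n$. Let $v_j$ be the $j$th row of $V$, and put
$$s_j=x_j^2+|v_j|^2,\qquad\nu=\sum_js_j,\qquad f(a)=\big|\,|V^Ta|-|x^Ta|\,\big|.$$
The *spectral factorization*, given by the positive and negative parts of $H$, has $\nu=1$. Every factorization satisfies $\mathbb Ef^2\le\nu$ and $|a^THa|\ge f(a)^2$. Hence
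$$\frac1m\|\mathcal A(H)\|_1\ge\Big(\frac1m\sum_if(a_i)\Big)^2.\tag{7}$$

Define $F=\mathbb E[f(a)\mid|\xi_1|,\dots,|\xi_n|]$, and
$$N=\sum_j\xi_j^2s_j,\qquad T=\sum_j\xi_j^2H_{jj},\qquad U=\sum_{j\ne k}\xi_j^2\xi_k^2H_{jk}^2.$$

**Lemma V.1.** If $\mathcal D$ is symmetric, then $NF^2\ge c_1(T^2+U)$, where $c_1=3^{-12}/2$.

*Proof.* Condition on the moduli. Then $Q=a^THa$ is a polynomial of degree at most two in independent signs, with $\|Q\|_{L^2}^2=T^2+2U$. Bonami's inequality [25] gives $\|Q\|_{L^4}\le3\|Q\|_{L^2}$, and Hölder's inequality gives $\|Q\|_{L^2}\le\|Q\|_{L^{1/2}}^{1/7}\|Q\|_{L^4}^{6/7}$. Therefore
$$3^{-6}\|Q\|_{L^2}\le(\mathbb E|Q|^{1/2})^2\le F\cdot\mathbb E(|V^Ta|+|x^Ta|)\le F\sqrt{2N}.\qquad\square$$

### B. Balanced Factorizations

Hyperbolic rotations of $(x,V)$ preserve $H$ but change $f$. To obtain constants that do not depend on $\mathcal D$, we use this freedom to minimize $\mathbb E\log(N+\tau)$, for a small $\tau>0$. This normalization is in the spirit of Hersch's conformal balancing [17] and Forster's radial isotropic position [18].

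**Lemma V.2.** Let $\mathcal D$ be symmetric and $0<\tau\le1$. Every $H\in\mathcal H$ has a factorization with $\nu\le\nu_0=\nu_0(\mathcal D,\tau)$, and weights $\pi_j$ satisfying
$$\mathbb E\frac{\xi^2}{1+\xi^2s_j/\tau}\le\pi_j\le1,\tag{8}$$
with the following property. If $S:=\sum_j\pi_js_j\ge\tau$, then $\mathbb EF^2\ge c_2\theta S$, where $c_2\in(0,1)$ is absolute.

The proof is in Section VII. Fix such a factorization for each $H$. Call $H$ *$\tau$-diffuse* if $S\ge\tau$, and *$\tau$-localized* otherwise. Section VIII treats the two cases separately.

**Lemma V.3.** Let $\mathcal D$ be symmetric with $\theta>0$, and let $\kappa>C_*/\theta$, where $C_*=56^2/c_2$. For every $\tau\in(0,1]$ there is $c>0$ such that w.h.p. (6) holds for all $\tau$-diffuse $H$.

**Lemma V.4.** Let $\mathcal D$ be symmetric with $\theta>0$, and let $\kappa>\max\{1/q,2\}$. There are $\tau\in(0,1]$ and $c>0$ such that w.h.p. (6) holds for all $\tau$-localized $H$.

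### C. Combining the Two Cases

Since $C_*/\theta\ge2$, the hypothesis of Theorem IV.1 implies the hypotheses of both lemmas. Choose $\tau$ by Lemma V.4, and apply Lemma V.3 with this $\tau$. Then (6) holds on all of $\mathcal H$, which proves Theorem IV.1. $\square$

## VI. Constructing a Spurious Solution

This section proves Proposition III.2. Write $b=\alpha^2\xi^2$ and $b_i=\alpha^2a_{i1}^2$, and let $g_i\in\mathbb R^{n-1}$ contain the other entries of $a_i$. We have $\kappa\mathbb E(1-\sqrt b)^2<1$, and we seek $W\succeq0$ on $\mathbb R^{n-1}$ with $g_i^TWg_i=b_i$.

**Part 1: Very small and very large intensities.** Let $\delta>0$ be small. Constants in this part do not depend on $\delta$. Put $p_\delta=\Pr[b\le\delta]$ and $I_0=\{i:b_i\le\delta\}$, and let $I_1$ be the complement of $I_0$. Since $p_\delta(1-\sqrt\delta)^2\le\mathbb E(1-\sqrt b)^2$, we have $\kappa p_\delta\le1-c$.

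Let $G_0$ have rows $g_i^T$, $i\in I_0$. W.h.p. it has full row rank and its pseudoinverse satisfies $\|G_0^+\|\le C/\sqrt n$. Let $E=\ker G_0$ and $d=\dim E$. Then $d\ge cn$ w.h.p., and
$$|I_1|/d\to\kappa':=\kappa(1-p_\delta)/(1-\kappa p_\delta).$$

For $i\in I_1$, let $h_i$ be the projection of $g_i$ onto $E$. Given $G_0$ and the $b_i$, these vectors are independent and isotropic in $E$, and the Hanson–Wright inequality applies to them. W.h.p.
$$\max_ib_i\le\log^2n,\qquad\max_i\Big|\frac{|h_i|^2}d-1\Big|\le n^{-1/3},\qquad\Big\|\sum_{i\in I_1}h_ih_i^T\Big\|\le Cn.\tag{9}$$

Define the positive semidefinite matrices
$$W_0=G_0^+\operatorname{diag}(b_i)_{i\in I_0}(G_0^+)^T,\qquad W_1=d^{-2}\sum_{i\in I_1}(b_i-1/\delta)_+h_ih_i^T.$$
Both have norm $O(\log^2n/n)$, and
$$\operatorname{tr}(W_0+W_1)\le C\,\mathbb E[b;b\le\delta]+C\,\mathbb E(b-1/\delta)_++o(1).$$
Both expectations are $o(\delta)$ as $\delta\to0$. For the first, note that it is at most $\delta\Pr[0<b\le\delta]$. So for small $\delta$ the trace is below $\delta/2$ w.h.p. Add a nonnegative multiple of the projector onto $E$ to obtain a matrix $W_2$ of trace exactly $\delta/2$.

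For $i\in I_0$ we have $g_i^TW_2g_i=b_i$. For $i\in I_1$, apply Hanson–Wright to $W_0$, and to $W_1$ with its $i$th term removed. With (9), this gives
$$b_i-g_i^TW_2g_i=\tilde b_i+o(1),\qquad\tilde b_i:=\min\{b_i,1/\delta\}-\delta/2\in[\delta/2,1/\delta].\tag{10}$$

Define $\tilde b$ from $b$ in the same way. As $\delta\to0$, dominated convergence gives
$$\kappa p_\delta+\kappa\mathbb E\big[(1-\tilde b^{1/2})^2;b>\delta\big]\to\kappa\mathbb E(1-\sqrt b)^2<1.$$
Let $\mathbb E'$ denote expectation conditional on $b>\delta$. We can thus fix $\delta<\varepsilon$ so that
$$\kappa'\,\mathbb E'(1-\tilde b^{1/2})^2<1.\tag{11}$$
All further terms of $W$ will be supported on $E$, so they do not affect the equations in $I_0$. From now on, indices range over $I_1$.

**Part 2: An approximate solution.** We use the imaginary part of a resolvent, which is automatically positive definite. Let $t=\cos\phi+\mathrm i\sin\phi$ with $\phi>0$ small, and define
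$$\lambda=-\cos\phi+(1/\tilde b-\sin^2\phi)^{1/2}.$$
Define $\lambda_i$ from $\tilde b_i$ likewise. These are bounded real variables, and $|1+\lambda t|^{-2}=\tilde b$. As $\phi\to0$, we have $\lambda^2\tilde b\to(1-\tilde b^{1/2})^2$ uniformly. By (11), we can fix $\phi$ so that $\kappa'\mathbb E'\lambda^2\tilde b<1$.

For $s$ in the upper half-plane, put $Z(s)=-1/s+\kappa'\mathbb E'[\lambda/(1+\lambda s)]$. Then
$$\operatorname{Im}Z(s)=\frac{\operatorname{Im}s}{|s|^2}\Big(1-\kappa'\mathbb E'\Big|\frac{\lambda s}{1+\lambda s}\Big|^2\Big).\tag{12}$$
Hence $z:=Z(t)$ has positive imaginary part. Moreover, $t$ is the only solution of $Z(s)=z$ in the upper half-plane. Indeed, another solution $s$ would satisfy
$$1=\kappa'\mathbb E'\Big[\frac{\lambda s}{1+\lambda s}\cdot\frac{\lambda t}{1+\lambda t}\Big],$$
which (12) and the Cauchy–Schwarz inequality rule out.

On $E$, let $Y=d^{-1}\sum_i\lambda_ih_ih_i^T$, $R=(Y-zI)^{-1}$ and $\hat t=\operatorname{tr}R/d$. We identify the limit of $\hat t$ by the usual derivation of the Marchenko–Pastur equation [16].

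By (9), $\|Y\|\le C$. So $\operatorname{Im}R\succeq cI$, and $\hat t$ stays in a fixed compact subset of the upper half-plane. On such a set, $|1+\lambda s|\ge\operatorname{Im}s/|s|$ is bounded below.

Let $R_i$ be the resolvent with the $i$th term of $Y$ removed, and let $t_i=h_i^TR_ih_i/d$. Both $\|R_i\|$ and $|\operatorname{tr}(R-R_i)|$ are at most $1/\operatorname{Im}z$. Hanson–Wright therefore gives $t_i=\hat t+o(1)$. By the Sherman–Morrison formula,
$$h_i^TRh_i/d=t_i/(1+\lambda_it_i).\tag{13}$$
Taking the trace of $(Y-zI)R=I$ yields
$$1+z\hat t=\frac1d\sum_i\frac{\lambda_it_i}{1+\lambda_it_i}.$$
The law of large numbers, which is uniform on compact subsets of the half-plane, now gives $Z(\hat t)=z+o(1)$. By uniqueness and compactness, $\hat t=t+o(1)$.

Set $W_3=\operatorname{Im}R/(d\sin\phi)$. Since $\operatorname{Im}[t/(1+\lambda t)]=\tilde b\sin\phi$, equation (13) gives
$$W_3\succeq(c/d)I\ \text{ on }E,\qquad\operatorname{tr}W_3=1+o(1),\qquad h_i^TW_3h_i=\tilde b_i+o(1).\tag{14}$$

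**Part 3: An exact solution.** By (10) and (14), the residuals $r_i=b_i-g_i^T(W_2+W_3)g_i$ satisfy $\|r\|_\infty=o(1)$. We remove them with a combination of the matrices $h_ih_i^T$, as is done in ellipsoid fitting [14], [15].

Let $\Gamma_{ij}=(h_i^Th_j)^2/d^2$. We claim that w.h.p.
$$\Gamma\succeq I/2,\qquad\max_i\sum_{j\ne i}\Gamma_{ij}^2\le C/d.\tag{15}$$

The matrix $\Gamma$ dominates the Gram matrix of the traceless parts $P_i=(h_ih_i^T-|h_i|^2I/d)/d$. By (9), that Gram matrix has diagonal entries $1+o(1)$. Let $\Omega$ be its off-diagonal part.

The $P_i$ are conditionally independent and centered. Their covariance operator $\Sigma$ satisfies $\operatorname{tr}\Sigma\le C$, and $\|\Sigma\|\le C/d^2$ by Hanson–Wright. Also $\mathbb E\Omega_{ij}^4\le C/d^4$, because $\mathbb E(h_i^Th_j)^8\le Cd^4$. Expanding the trace, and separating the terms with four distinct indices, we find
$$\mathbb E\operatorname{tr}\Omega^4\le m^4\operatorname{tr}\Sigma^4+2m^3\max_{i\ne j}\mathbb E\Omega_{ij}^4=O(1/d).$$
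This proves the first part of (15).

For the second part, condition on $h_i$ with $|h_i|^2\le2d$. The variables $d^2\Gamma_{ij}^2$, $j\ne i$, are independent and have bounded fourth moments. Their sum thus exceeds $Cd$ with probability $O(d^{-2})$. A union bound over $i$ completes the proof of (15).

Let $u=\Gamma^{-1}r$. Then $|u|\le2\sqrt m\|r\|_\infty$, and the $i$th equation of $\Gamma u=r$ gives
$$|u_i|/2\le|r_i|+(C/d)^{1/2}|u|\le C\|r\|_\infty.$$
By (9), the matrix $W_4=d^{-2}\sum_iu_ih_ih_i^T$ has norm $o(1/d)$. So $W_3+W_4\succeq0$ by (14). The matrix $W=W_2+W_3+W_4$ is positive semidefinite, satisfies every equation exactly, and has trace $1+\delta/2+o(1)$. $\square$

## VII. Constructing a Balanced Factorization

This section proves Lemma V.2.

**Part 1: The minimizer.** Let $M=N+\tau$. We have $\mathbb EN=\nu$ and $\mathbb EN^2\le C_4\nu^2$, so the Paley–Zygmund inequality gives
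$$\mathbb E\log(M/\tau)\ge(4C_4)^{-1}\log\big(1+\nu/(2\tau)\big).$$
For the spectral factorization, Jensen's inequality bounds the left side by $\log(1+1/\tau)$. The factorizations of $H$ form a closed set. Hence $\mathbb E\log M$ attains its minimum, at a factorization with $\nu\le\nu_0(\mathcal D,\tau)$. Fix this factorization.

Define a new probability measure, and the weights, by
$$\sigma^{-2}=\mathbb E[1/M],\qquad\widetilde{\mathbb E}[\,\cdot\,]=\sigma^2\,\mathbb E[\,\cdot\,/M],\qquad\pi_j=\widetilde{\mathbb E}\xi_j^2.$$
Then $\sigma^2=\widetilde{\mathbb E}M=S+\tau$.

For a unit vector $u$, replace the pair $(x,Vu)$ by
$$(x\cosh t+Vu\sinh t,\ \ x\sinh t+Vu\cosh t),$$
leaving $V$ unchanged on $u^\perp$. This preserves $H$, and the derivative of $s_j$ at $t=0$ is $4x_j\langle v_j,u\rangle$. Minimality therefore gives $\sum_j\pi_jx_jv_j=0$. Writing $S_x=\sum_j\pi_jx_j^2$, we obtain
$$\sum_kH_{jk}\pi_kx_k=-S_xx_j\quad\text{for every }j.\tag{16}$$

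**Part 2: The weights.** Write $M=\xi_j^2s_j+M_j$, where $M_j\ge\tau$ is independent of $\xi_j$. The inequalities $M_j\le M\le M_j(1+\xi_j^2s_j/\tau)$ give the lower bound in (8). The upper bound holds because $1/M$ is nonincreasing in $\xi_j^2$, so the two have nonpositive covariance.

We also have
$$\widetilde{\mathbb E}[\xi_j^2\xi_k^2]\ge\pi_j\pi_k\qquad(j\ne k).\tag{17}$$
To see this, write $1/M=\int_0^\infty e^{-tM}dt$. This expresses the new measure as a mixture, over $t$, of product measures whose $j$th marginal is proportional to $e^{-ts_j\xi^2}d\mathcal D$. Under these product measures, the mean of each $\xi_j^2$ is nonincreasing in $t$. Two nonincreasing functions of $t$ have nonnegative covariance, which proves (17).

**Part 3: The lower bound.** Suppose that $S\ge\tau$, so $\sigma^2\le2S$. By Lemma V.1,
$$\mathbb EF^2\ge c_1\mathbb E\frac{T^2+U}M\ge\frac{c_1}{2S}\widetilde{\mathbb E}[T^2+U].\tag{18}$$
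We distinguish three cases.

*Case 1: $S_x\le S/4$.* Since $H_{jj}=s_j-2x_j^2$, we have $\widetilde{\mathbb E}T=S-2S_x\ge S/2$. Thus $\mathbb EF^2\ge c_1S/8$.

*Case 2: $S_x>S/4$, and $\pi_jH_{jj}\ge-S_x/2$ for all $j$.* By (16),
$$\Big|\sum_{k\ne j}H_{jk}\pi_kx_k\Big|\ge S_x|x_j|/2.$$
The Cauchy–Schwarz inequality gives $\sum_{k\ne j}\pi_kH_{jk}^2\ge S_xx_j^2/4$. Multiply by $\pi_j$, sum over $j$, and use (17). This yields $\widetilde{\mathbb E}U\ge S_x^2/4$, so $\mathbb EF^2\ge c_1S/128$.

*Case 3: $S_x>S/4$, and $h:=-H_{jj}$ satisfies $\pi_jh>S_x/2$ for some $j$.* Then $\pi_jh>S/8\ge\pi_js_j/8$. Hence $h>S/8$ and $h\le s_j<8h$. Furthermore,
$$\frac1{16}\le\frac{\pi_js_j}{\sigma^2}=\mathbb E\frac{\xi_j^2s_j}{\xi_j^2s_j+M_j}\le\Pr[M_j\le32s_j]+\frac1{32}.$$
So the event $M_j\le32s_j$ has probability at least $1/32$, and on it $M\le8h(\xi_j^2+32)$.

Given the coordinates other than $\xi_j$, we have $T=-h(\xi_j^2-t)$ for some real number $t$. Therefore
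$$\mathbb E\frac{T^2}M\ge\frac h{256}\inf_{t\in\mathbb R}\mathbb E\frac{(\xi^2-t)^2}{\xi^2+32}.$$
If $t\ge1/2$, then $(|\xi|+\sqrt t)^2\ge(\xi^2+32)/64$. The last expectation is then at least $\mathbb E(|\xi|-\sqrt t)^2/64\ge\theta/64$. If $t<1/2$, Cauchy–Schwarz bounds it below by $(1-t)^2/33\ge1/132$.

In all three cases, (18) gives $\mathbb EF^2\ge c_2\theta S$ with $c_2=c_1/(8\cdot256\cdot132)$. $\square$

## VIII. Injectivity of the Sampling Operator

### A. Proof of Lemma V.3

Put $\gamma=\sqrt{c_2\theta}$. Every $\tau$-diffuse $H$ satisfies $\|F\|_{L^2}\ge\gamma\sqrt S$ and $\tau\le S\le\nu_0$. We will detect this lower bound using test functions of boundedly many coordinates. A related separation of large and small coordinates is used in [8].

**Part 1: Averaging the small coordinates.** Let $J$ index the $k$ largest $s_j$, so that $s_j\le\nu_0/k$ outside $J$. If $k=k(\mathcal D,\tau)$ is large, then (8) gives $\pi_j\ge1/2$ outside $J$. Hence
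$$\sum_{j\notin J}s_j\le2S.\tag{19}$$

Let $F_J=\mathbb E[f(a)\mid|\xi_j|,\ j\in J]$. We claim that $\|F-F_J\|_{L^2}\to0$ as $k\to\infty$, uniformly in $n$ and $H$.

We have $f(a)=\varphi(\sum_j\xi_j(x_j,v_j))$, where $\varphi(t,v)=\big||v|-|t|\big|$ is $\sqrt2$-Lipschitz. For $\delta>0$, write $[u]=(\delta^2+|u|^2)^{1/2}$ and $\varphi_\delta(t,v)=\big[\,[v]-[t]\,\big]$. Then $|\varphi_\delta-\varphi|\le2\delta$, and the Hessian of $\varphi_\delta$ has norm at most $3/\delta$. Define $F_\delta$ like $F$, with $\varphi_\delta$ in place of $\varphi$.

Setting $\xi_j=0$ changes $F_\delta$ by at most $3\xi_j^2s_j/(2\delta)$, because the linear Taylor term vanishes on averaging over the sign of $\xi_j$. The Efron–Stein inequality [24], applied to the moduli outside $J$, gives
$$\|F-F_J\|_{L^2}\le2\delta+\frac3{2\delta}\Big(C_4\sum_{j\notin J}s_j^2\Big)^{1/2}\le2\delta+\frac{3\nu_0}{2\delta}\sqrt{C_4/k}.$$
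Taking $\delta=k^{-1/4}$ proves the claim. We fix $k$ so that (19) holds and $\|F_J\|_{L^2}\ge\frac34\gamma\sqrt S$.

**Part 2: A finite family of tests.** As a function of the $k$ moduli, $F_J$ is nonnegative, $\sqrt{2\nu_0}$-Lipschitz, and at most $\sqrt{\nu_0}$ at the origin. By the Arzelà–Ascoli theorem and dominated convergence, such functions form a totally bounded subset of $L^2$. The same holds for the functions $F_J/\|F_J\|_{L^2}$, since the denominators are at least $\frac34\gamma\sqrt\tau$.

Take a finite net of the normalized functions and truncate its members. This gives a finite family $\Psi$ of bounded nonnegative functions of $L^2$ norm at most one, such that each normalized function is within $1/3$ of a member. The family depends only on $\mathcal D$ and $\tau$. For every diffuse $H$, some $\psi\in\Psi$, evaluated on the coordinates in $J$, satisfies
$$\mathbb E\psi f=\mathbb E\psi F_J\ge\gamma\sqrt S/2.$$
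Since $\mathbb E(f-L)_+\le\nu_0/L$, we can fix $L=L(\mathcal D,\tau)$ so that $\mathbb E\psi\min\{f,L\}\ge\frac38\gamma\sqrt S$.

**Part 3: Sampling.** Choose a power of two $\Delta^2\in[2S,4S]$. Only finitely many values occur. Apply Lemma A.1 with $t=\gamma\sqrt\tau/16$, and take a union bound over $\psi$, $\Delta$ and the at most $n^k$ sets $J$. By (19), w.h.p. every diffuse $H$ satisfies
$$\frac1m\sum_i\psi(a_i)f(a_i)\ge\Big(\frac{5\gamma}{16}-\frac{14}{\sqrt\kappa}\Big)\sqrt S-o(1).$$
The assumption $\kappa>C_*/\theta$ says that $14/\sqrt\kappa<\gamma/4$. So the right side is at least $\gamma\sqrt\tau/16-o(1)$. The members of $\Psi$ are bounded, and (7) completes the proof. $\square$

### B. Proof of Lemma V.4

**Part 1: The shape of localized matrices.** Let $c_{\mathcal D}=\mathbb E[\xi^2/(1+\xi^2)]$ and $k=\lceil1/c_{\mathcal D}\rceil$. It is important that this $k$ does not depend on $\tau$.

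By (8), $\pi_js_j\ge c_{\mathcal D}\min\{s_j,\tau\}$. If $S<\tau$, it follows that $\sum_j\min\{s_j,\tau\}<k\tau$. Let $J$ index the $k$ largest $s_j$. Then $s_j<\tau$ outside $J$, and
$$\|H_{J^cJ^c}\|_*\le\sum_{j\notin J}s_j\le k\tau.$$

Now use the spectral factorization of $H$. Let $V_J$ contain the rows of $V$ in $J$, and let $V',x'$ be the parts of $V,x$ outside $J$. Let $P$ project onto $(x')^\perp$. Then $\|PV'\|_F^2=\operatorname{tr}(PH_{J^cJ^c}P)\le k\tau$. So $H_{JJ^c}P=V_J(V')^TP$ has nuclear norm at most $\sqrt{k\tau}$, while $H_{JJ^c}(I-P)$ has rank at most one.

If $k\tau\le1$, then $H$ is therefore within $3\sqrt{k\tau}$, in nuclear norm, of a matrix
$$H_0=\begin{pmatrix}B&zu^T\\uz^T&0\end{pmatrix},\qquad B=B^T,\quad|z|=1,\tag{20}$$
with blocks indexed by $J$ and $J^c$.

We will show that w.h.p. every matrix of the form (20), for every $J$ of size $k$, satisfies
$$\tfrac1m\|\mathcal A(H_0)\|_1\ge c(\|B\|_*+|u|)\ge\tfrac c2\|H_0\|_*.\tag{21}$$
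Here $c$ does not depend on $\tau$. The lemma then follows from (5) by taking $\tau$ small.

**Part 2: Reduction to fixed parameters.** Normalize so that $\|B\|_*+t=1$, where $t=|u|$. The triples $(B,z,t)$ form a compact set that does not depend on $n$. By (5), the infimum of $\|\mathcal A(H_0)\|_1/m$ over $|u|=t$ is Lipschitz in the triple.

It therefore suffices to bound this infimum below by a positive constant, for one fixed triple and one fixed $J$, with exponentially small failure probability. The constants may depend on the triple. A finite covering and a union bound over $J$ then give (21).

**Part 3: A fixed triple.** The $i$th entry of $\mathcal A(H_0)$ is
$$a_{iJ}^TBa_{iJ}+2(z^Ta_{iJ})(u^Ta_{iJ^c}).$$
Suppose first that the event $\{z^Ta_J=0,\ a_J^TBa_J\ne0\}$ has positive probability. Then the rows in this event give the required bound, by Hoeffding's inequality. We may thus assume that it has probability zero.

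Conditioning on all coordinates but one shows that $\Pr[z^Ta_J=0]$ is at most the largest atom of $\mathcal D$. By symmetry, that atom has mass at most $\max\{1-q,1/2\}$. Hence $\Pr[z^Ta_J\ne0]>1/\kappa$. Also, $\theta>0$ implies $C_4>1$, so for $B\ne0$,
$$\operatorname{Var}(a_J^TBa_J)=(C_4-1)\sum_jB_{jj}^2+2\sum_{j\ne l}B_{jl}^2>0.$$
Consequently, for small $\zeta>0$, the event $\mathcal E=\{|z^Ta_J|\ge\zeta,\ |a_J|\le1/\zeta\}$ has probability greater than $1/\kappa$. If $B\ne0$, we can also ensure that $a_J^TBa_J$ is not almost surely zero on $\mathcal E$.

Condition on the set $I$ of rows for which $\mathcal E$ occurs. Outside an event of exponentially small probability, $|I|\ge(1+2\varepsilon)n$ for some fixed $\varepsilon>0$. Let $G$ have rows $a_{iJ^c}^T$, $i\in I$, and set
$$b_i=\frac{a_{iJ}^TBa_{iJ}}{2z^Ta_{iJ}}\qquad(i\in I).$$
The $b_i$ are i.i.d., bounded, symmetric and independent of $G$. Moreover, $\|\mathcal A(H_0)\|_1\ge2\zeta\|b+Gu\|_1$.

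For each fixed $I'\subset I$ with $|I'|\ge(1+\varepsilon)n$, we have
$$\inf_{|u|=t}|(b+Gu)_{I'}|\ge c\sqrt n\tag{22}$$
outside an event of probability $Ce^{-cn}$. If $B=0$, then $t=1$, and this is the bound on the smallest singular value. If $B\ne0$, condition on $G$, and let $P$ project onto the orthogonal complement of the range of $G_{I'}$. The left side of (22) is at least $|Pb_{I'}|$. Since $P$ has rank at least $\varepsilon n$, Hanson–Wright gives the claim.

For small $\delta\in(0,\varepsilon)$, a union bound extends (22) to all sets $I'$ obtained by deleting $\lfloor\delta n\rfloor$ rows from $I$. Given $u$, delete the coordinates of $b+Gu$ that are largest in modulus. The remaining vector has Euclidean norm at most $\|b+Gu\|_1/\sqrt{\lfloor\delta n\rfloor}$. Hence $\|b+Gu\|_1\ge cn$, as required. $\square$

## IX. Proofs of Theorems IV.2 and IV.3

### A. Matrices with Small Measurements

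When $\theta$ is small, only one kind of matrix can violate (6). No symmetry is needed for this.

**Lemma IX.1.** For every $\eta>0$ there are $\theta_\eta,\kappa_\eta,c_\eta>0$, depending only on $\eta$, such that the following holds w.h.p. if $\theta\le\theta_\eta$ and $\kappa\ge\kappa_\eta$. For every $H\in\mathcal H$ with $\|\mathcal A(H)\|_1\le c_\eta m$, there are an index $j$ and a matrix $Z\succeq0$ with
$$Ze_j=0,\qquad\operatorname{tr}Z=1,\qquad\big\|H-\tfrac12(Z-e_je_j^T)\big\|_*\le\eta.\tag{23}$$

*Proof.* Put $\operatorname{sign}0=1$. By (4), $\|\xi-\operatorname{sign}\xi\|_{L^2}\le\sqrt{2\theta}$, and so $|\mathbb E\operatorname{sign}\xi|\le\sqrt{2\theta}$. Flip the sign on a randomized event of probability $|\mathbb E\operatorname{sign}\xi|/2$ to remove its bias. This couples $\xi$ to an unbiased sign at $L^2$ distance at most $4\theta^{1/4}$.

Use this coupling independently in each coordinate, and take the spectral factorization of $H$. Since $\varphi$ is $\sqrt2$-Lipschitz and $\nu=1$, passing to Bernoulli entries changes $\mathbb Ef$ by at most $6\theta^{1/4}$. For Bernoulli entries, Lemma V.1 bounds $\mathbb Ef$ below by $\sqrt{c_1}\,\omega$, where
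$$\omega^2=(\operatorname{tr}H)^2+\sum_{j\ne k}H_{jk}^2.$$
Apply Lemma A.1 with $J=\emptyset$, $\psi=1$, $\Delta=\nu_0=1$, $L$ large and $t$ small. With (7), this shows that w.h.p. every $H$ under consideration satisfies
$$\sqrt{c_1}\,\omega\le\sqrt{c_\eta}+6\theta^{1/4}+8/\sqrt\kappa.$$
So our choice of constants can make $\omega$ as small as we wish.

The least eigenvalue of $H$ is $-|x|^2$, where $|x|^2=(1-\operatorname{tr}H)/2=1/2+O(\omega)$. By Weyl's inequality, some $H_{jj}$ is at most $-|x|^2+\omega$. Equivalently,
$$|v_j|^2+\sum_{k\ne j}x_k^2\le\omega.$$
Let $V'$ be $V$ with its $j$th row replaced by zero, and let $Z=V'(V')^T/\|V'\|_F^2$. The distance in (23) is then $O(\sqrt\omega)$, with an absolute constant. $\square$

### B. Proof of Theorem IV.2

Take $\eta=(1-2\mu^2)/8$. If $\theta>\theta_\eta$, Theorem IV.1 gives $\kappa_\mu(\mathcal D)\le\max\{1/q,C_*/\theta_\eta\}$.

Suppose instead that $\theta\le\theta_\eta$, and let $\kappa\ge\kappa_\eta$. We need (6) only for those $H$ that are positive semidefinite on $x_0^\perp$, for some $\mu$-flat unit vector $x_0$. By Lemma IX.1, it is enough to show that no such $H$ satisfies (23).

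Let $u=e_j-x_{0j}x_0\in x_0^\perp$. Then $|u|^2=u_j\in[1-\mu^2,1]$. So (23) would imply
$$u^THu\le\tfrac12(|u|^2-2u_j^2)+\eta\le-\tfrac14(1-2\mu^2)+\eta<0,$$
a contradiction. The theorem holds with $C_\mu=\max\{\kappa_\eta,C_*/\theta_\eta\}$. $\square$

### C. Proof of Theorem IV.3

We may assume that $\varepsilon\le1$. Adding rows increases $\|\mathcal A(H)\|_1$, so we may also take $\kappa=(1+\varepsilon)/\theta$. We construct one dual certificate for each coordinate $j$.

Let $\delta=\varepsilon/4$ and $r=|\xi|$. Let $\rho$ be the point of $[\delta,1/\delta]$ nearest to $r$, and put $\lambda(\xi)=1/\rho-1$. Define
$$Y_j=\frac1{n-1}\sum_i\lambda(a_{ij})a_ia_i^T.$$
In the estimates below we condition on the $j$th column. Empirical averages over that column are within $o(1)$ of their means, for all $j$ at once, by Bernstein's inequality.

**Part 1: Separation.** We have $\lambda/(1+\lambda)=1-\rho$. By Lemma A.2 and a union bound over $j$, the compression of $Y_j$ to $e_j^\perp$ has least eigenvalue at least $-1+\kappa\mathbb E(1-\rho)-o(1)$. Also $(Y_j)_{jj}=\kappa\mathbb Er^2\lambda+o(1)$.

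Next,
$$(1-\rho)-r^2\lambda=(1-\rho)(1-r^2/\rho)\ge(1-\delta)(1-r)^2.$$
Indeed, the middle expression equals $(1-r)^2$ when $\rho=r$. For $r<\delta$ it equals $(1-\delta)(1-r^2/\delta)\ge(1-\delta)(1-r)$. For $r>1/\delta$ it equals $(1-\delta)(r^2-1/\delta)\ge(1-\delta)(r^2-r)$.

Together with (4), this shows that w.h.p., for all $j$ and all $Z$ as in (23),
$$\langle Y_j,Z-e_je_j^T\rangle\ge-1+(1+\varepsilon)(1-\delta)-o(1)\ge\varepsilon/4.\tag{24}$$

**Part 2: A norm bound independent of $\mathcal D$.** Let $C_\delta$ denote constants that depend only on $\delta$. Each of the functions
$$\lambda-(1-r),\qquad r^2\lambda-(1-r),\qquad r-\rho,\qquad\lambda^2,\qquad r^2\lambda^2$$
is bounded in modulus by $C_\delta(1-r)^2$. This is because each is continuous, vanishes to second order at $r=1$, and grows at most quadratically. By (4) and $\kappa\theta\le2$, the expectations of $\lambda$, $r^2\lambda$, $1-\rho$, $\lambda^2$ and $r^2\lambda^2$ are all at most $C_\delta/\kappa$ in modulus.

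This bounds $(Y_j)_{jj}$, and it bounds the compression of $Y_j$ from below. For an upper bound on the compression, apply Lemma A.2 to $\lambda'=-\delta\lambda/2\in[-\frac12,\frac12]$, and use $\lambda'/(1+\lambda')\ge\lambda'-2\lambda'^2$.

Finally, the off-diagonal entries in column $j$ of $Y_j$ are conditionally independent, centered and subgaussian. By Hanson–Wright, the sum of their squares is at most $2\kappa\mathbb Er^2\lambda^2+o(1)$. Altogether, w.h.p. $\max_j\|Y_j\|\le C_\delta$.

**Part 3: Conclusion.** Set $\eta=\varepsilon/(16C_\delta)$ and $\theta_0=\min\{\theta_\eta,1/\kappa_\eta\}$. By Lemma IX.1, every $H\in\mathcal H$ satisfies either $\|\mathcal A(H)\|_1>c_\eta m$ or (23). In the second case, (24) gives
$$\frac\varepsilon{16}=\frac\varepsilon8-C_\delta\eta\le\langle Y_j,H\rangle\le\frac{\|\mathcal A(H)\|_1}{\delta(n-1)}.$$
So (6) holds in both cases. $\square$

## X. Discussion

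For symmetric subgaussian entries, two effects determine the oversampling ratio of PhaseLift up to an absolute factor. Exact zeros create true ambiguities. A nearly constant modulus creates spurious solutions of the relaxation, which flatness of the signal rules out.

Symmetry cannot simply be dropped from Theorem IV.1. A standardized two-point distribution with probabilities $p$ and $1-p$ has $q=1$, and $\theta\to1$ as $p\to0$. Yet the proof of Theorem III.1(b), with $e_1-e_2$ in place of $e_1$, gives $\kappa(\mathcal D)\ge1/(2p(1-p))$. We do not know the analogue of (3) for general asymmetric or complex distributions.

The noise constant $C_0$ must depend on the distribution. For $\mathcal D_p$, one has $\|\mathcal A(e_1e_1^T-e_2e_2^T)\|_1/m\to2p$, so $C_0$ is at least of order $1/p$. Our proofs do not determine its optimal value, nor how large $n$ must be. The constant $C_*$ is also large, and the exact value of $\kappa(\mathcal D_p)$ for intermediate $p$ remains open. At the value $p=2/3$ considered in [1], we obtain the lower bound $3$.

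## Appendix: Two Large-Deviation Bounds

Neither lemma requires symmetry.

**Lemma A.1.** Let $J$ have $k$ elements, and let $\psi\ge0$ be a bounded function of $a_J$ with $\mathbb E\psi^2\le1$. Let $\nu_0,\Delta,L,t>0$. Outside an event of probability $\exp(-2mt^2/(L\|\psi\|_\infty)^2)$, every pair $(x,V)$ with $\nu\le\nu_0$ and $\sum_{j\notin J}s_j\le\Delta^2$ satisfies
$$\frac1m\sum_i\psi(a_i)f(a_i)\ge\mathbb E\psi\min\{f,L\}-7\Delta\sqrt{\frac nm}-7\|\psi\|_\infty\sqrt{\frac{\nu_0k}m}-t.$$

*Proof.* Let $\epsilon_i$ be independent signs and $\psi_i=\psi(a_i)$. By symmetrization and contraction [24], the expected largest downward deviation of the empirical mean of $\psi\min\{f,L\}$ is at most
$$2\,\mathbb E\sup_{x,V}\frac1m\sum_i\epsilon_i\psi_i\big(|V^Ta_i|-|x^Ta_i|\big).\tag{25}$$

Define $\|u\|_\circ^2=|u_J|^2/\nu_0+|u_{J^c}|^2/\Delta^2$ and
$$\Xi=\sup_{\|u\|_\circ\le1}\frac1m\sum_i\epsilon_i\psi_i|a_i^Tu|\ge0.$$
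Another contraction removes the absolute values. Computing the second moment of the dual norm, and using that $\psi$ is independent of $a_{J^c}$, we get
$$\mathbb E\Xi\le m^{-1/2}\big(\|\psi\|_\infty^2\nu_0k+\Delta^2n\big)^{1/2}.$$

For a standard Gaussian vector $g$, we have $|V^Ta|=\sqrt{\pi/2}\,\mathbb E_g|a^TVg|$. Also $\mathbb E_g\|Vg\|_\circ\le\sqrt2$ and $\|x\|_\circ\le\sqrt2$. So (25) is at most $2(\sqrt\pi+\sqrt2)\mathbb E\Xi\le7\,\mathbb E\Xi$. The bounded differences inequality [24] completes the proof. $\square$

**Lemma A.2.** Fix $\delta\in(0,1/2]$ and $\varepsilon>0$. Let $g_1,\dots,g_m\in\mathbb R^d$ have independent entries of law $\mathcal D$, with $m=O(d)$. Let $\lambda_i$ be deterministic numbers with $\delta\le1+\lambda_i\le1/\delta$. With probability $1-O(d^{-2})$, where the implied constant does not depend on the $\lambda_i$,
$$\frac1d\sum_i\lambda_ig_ig_i^T\succeq\Big(-1+\frac1d\sum_i\frac{\lambda_i}{1+\lambda_i}-\varepsilon\Big)I.$$

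*Proof.* We adapt the barrier method of [19]–[21] to weights of both signs. Fix a small $\eta\in(0,\delta/2]$, and put
$$\Lambda=d^{2/3},\qquad\gamma_i=\frac{\lambda_i}{1+\lambda_i(1+\eta)}-\eta.$$
Start with $P=I$. For $i=1,\dots,m$, perform two operations.

1. As long as $\|P^{-1}\|>\Lambda$, replace $P$ by $P+I/\Lambda$.
2. Set $R=P^{-1}$, $u=g_i^TRg_i/d$ and $\chi_i=g_i^TR^2g_i/\operatorname{tr}R^2$. If $u>1+\eta$ or $\chi_i>\log^2d$, abort. Otherwise replace $P$ by $P+\lambda_ig_ig_i^T/d-(\gamma_i\chi_i/d)I$.

We show by induction that, for large $d$, $P$ stays positive definite and $\operatorname{tr}P^{-1}$ never increases. Each replacement in operation 1 lowers this trace by at least $\Lambda/2$.

In operation 2, we have $\operatorname{tr}R\le d$, $\|R\|\le\Lambda$ and $\|R\|_F^2\le\Lambda d$. By Hanson–Wright, the conditional probability of aborting is $O(d^{-3})$. If we do not abort, then $1+\lambda_iu\ge\delta/2$. So $P+\lambda_ig_ig_i^T/d$ is positive definite, with inverse
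$$R'=R-\frac{\lambda_iRg_ig_i^TR}{d(1+\lambda_iu)}.$$
It follows that $\|R'-R\|_F\le C\chi_i\|R\|_F^2/d=o(\|R\|_F)$ and $\|R'\|\le C\Lambda\log^2d$.

The shift $h=\gamma_i\chi_i/d$ satisfies $|h|\,\|R'\|=o(1)$. It therefore preserves positive definiteness and changes the trace of the inverse by $h(1+o(1))\operatorname{tr}R^2$. The total change of the trace in operation 2 is
$$\frac{\chi_i\operatorname{tr}R^2}d\Big(-\frac{\lambda_i}{1+\lambda_iu}+\gamma_i+o(1)\Big).$$
This is nonpositive, since $\lambda_i/(1+\lambda_iu)$ is nonincreasing in $u$. The induction is complete.

Operation 1 makes at most $2d/\Lambda$ replacements in all, which add at most $2d^{-1/3}I$. If the process is not aborted, positivity of the final $P$ gives
$$\frac1d\sum_i\lambda_ig_ig_i^T\succeq\Big(-1+\frac1d\sum_i\gamma_i\chi_i-2d^{-1/3}\Big)I.$$
Put $\chi_i=1$ for steps after an abort. Each $\chi_i$ has conditional mean one and uniformly subexponential conditional tails. Bernstein's inequality for martingale differences gives $d^{-1}\sum_i\gamma_i(\chi_i-1)\ge-\eta$ outside an event of probability $e^{-cd}$. Choosing $\eta$ small proves the lemma. $\square$
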